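\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumerate,geometry,mathpazo}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\emph{#1.} }{\hfill $\square$\par\vspace{5pt}}
\newcommand{\property}[2]{\par\vspace{5pt}\noindent\textbf{#1:} #2\par\vspace{5pt}}
\newcommand{\claim}[1]{\par\vspace{4pt}\noindent\textbf{\boldmath #1}}

\begin{document}

\title{Monotonic reallocation rules with single-peaked preferences: three axioms, and a closed form under equal treatment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For one-commodity economies with single-peaked preferences and individual endowments, we show that the endowments lower bound and one-sided endowments and population monotonicity characterize Bonifacio's \emph{iterative} rules, with no own-peak-only assumption. We then describe in closed form all such rules that treat equals equally: each agent's allotment is read from a schedule at a common market-clearing level in a linearly ordered scale. Equal treatment within infinite categories of agents is enough for this description, which fails once two agents belong to finite categories. Each iterative rule is \emph{group withdrawal-proof} but, contrary to earlier claims, none is \emph{endowments-merging-proof} or \emph{endowments-splitting-proof}.

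\vspace{5pt}
\noindent\emph{Journal of Economic Literature} Classification Numbers: D63, D71, D82
\end{abstract}

\section{Introduction}

A group of agents own amounts of a commodity that cannot be disposed of, and each has single-peaked preferences over her consumption. One may think of employees who hold contracts for given numbers of hours, some wishing to work more and others less. A reallocation rule redistributes the commodity for every group and every profile of preferences and endowments. This paper asks which rules respect ownership and spread the effects of changes in resources and population in a solidary way.

Three properties express these requirements. The \emph{endowments lower bound} says that nobody loses by taking part. \emph{One-sided endowments monotonicity} says that larger endowments hurt nobody while the commodity remains scarce, and help nobody when it is already abundant. \emph{One-sided population monotonicity} says that arrivals that do not reverse the sign of excess demand affect all incumbents in the same direction. The last two go back to \citet{Thomson94,Thomson95}.

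The closest work is \citet{Bonifacio22}. Its main theorem states that these three properties and a fourth one, \emph{own-peak-only}, characterize the family of \emph{iterative} rules. Whether the fourth follows from the others is left open there. Moreover, the two monotonicity properties reappear in the definition of an iterative rule, as conditions comparing final outcomes across economies. The theorem therefore does not say how to construct the rules. We improve it in both respects.

\begin{enumerate}[(i)]
\item The three properties alone characterize the iterative rules, and two of them can be replaced by simple special cases (Theorem \ref{th:iterative}). They imply efficiency. They do not imply the own-peak-only property (Example \ref{ex:weighted}).

\item Our main result solves the axioms under equal treatment of equals (Theorem \ref{th:clearing}). The rules are exactly those of the form
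$$\varphi_i(R,\omega)=f(R_i,\omega_i,\lambda),\qquad\text{where}\quad \sum_j f(R_j,\omega_j,\lambda)=\sum_j\omega_j .$$
Here $\lambda$ ranges over a complete linearly ordered set. As it increases, $f$ runs through the interval between the agent's endowment and her peak, and there is a level at which everybody gets her peak. The only other restriction is that $f$ has slope between $0$ and $1$ in the endowment. The result still holds, with one schedule per category, if equal treatment is required only within categories of potential agents, each of them infinite. In this setting, own-peak-only rules are peak-only, and if they are also continuous in the peaks then $\lambda$ can be taken to be a real number (Corollary \ref{cor:peaks}).

\item The hypothesis on the categories cannot be dropped. If two or more agents belong to finite categories, some peak-only iterative rule treats equals equally within categories and has no such representation, even with personal schedules (Theorem \ref{th:finite}).
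\end{enumerate}

Other studies of solidarity in this model combine it with equity conditions, such as no-envy, to single out the uniform reallocation rule \citep{KPS97,Klaus01,Moreno02}. Our representation is instead a counterpart of the parametric rules of \citet{Young87} for claims problems, which \citet{Kaminski06} extends to general types, with and without continuity, and \citet{Stovall14} to asymmetric rules. Those results assume consistency. That solidarity can yield consistency is known from \citet{Chun99}, where the amount to be divided is a datum of the problem. Here that amount is supplied by agents, and the rule may depend on who they are and on how much each supplies. The main step of our proof (Lemma \ref{lem:market}) eliminates this dependence, and Theorem \ref{th:finite} shows that the monotonicity properties alone do not.

Finally, we return to three manipulations due to \citet{Thomson14} and examined by \citet{Bonifacio22}. Immunity to withdrawal extends to coalitions of any size (Proposition \ref{prop:withdrawal}). However, no iterative rule is immune to the merging or to the splitting of endowments (Propositions \ref{prop:merging} and \ref{prop:splitting}), which corrects two claims of the latter paper.

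Section \ref{sec:prelim} contains the model and the properties. Sections \ref{sec:iterative} and \ref{sec:clearing} characterize iterative and market-clearing rules. Section \ref{sec:manip} deals with manipulations, and Section \ref{sec:final} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Model}

We follow \citet{Bonifacio22}. The set of \textbf{potential agents} is $\mathbb N$. Let $\mathcal R$ be the set of continuous \textbf{single-peaked} preferences on $\mathbb R_+$. Thus $R_i\in\mathcal R$, with strict part $P_i$, has a peak $p(R_i)\in\mathbb R_+$, and $xP_iy$ whenever $y<x\le p(R_i)$ or $p(R_i)\le x<y$. An \textbf{economy} with finite nonempty population $N\subset\mathbb N$ is a pair $e=(R,\omega)\in\mathcal E^N\equiv\mathcal R^N\times\mathbb R_+^N$. We write $p_i=p(R_i)$, $p=(p_i)_{i\in N}$ and $z(e)=\sum_{i\in N}(p_i-\omega_i)$. For nonempty $S\subseteq N$, let $e_S=(R_S,\omega_S)$.

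Let $X(e)=\{x\in\mathbb R_+^N:\sum_ix_i=\sum_i\omega_i\}$. A \textbf{reallocation rule} $\varphi$ selects $\varphi(e)\in X(e)$ for each economy $e$. Agent $i$'s \textbf{net trade} is $\Delta\varphi_i(e)=\varphi_i(e)-\omega_i$.

Vector inequalities, minima $\wedge$ and maxima $\vee$ are coordinatewise, and $a^+=\max\{a,0\}$. Vectors $x$ and $y$ are \textbf{comparable} if $x\le y$ or $y\le x$. We often use the fact that comparable vectors are ordered as their sums are, and coincide if their sums do.

\subsection{Basic properties}

Each property below is required for each population $N$ and each $e=(R,\omega)\in\mathcal E^N$.

\property{Endowments lower bound}{For each $i\in N$, $\varphi_i(e)R_i\omega_i$.}

\property{One-sided endowments monotonicity}{Let $e'=(R,\omega')$ with $\omega'\ge\omega$. If $z(e')\ge0$, then $\varphi_i(e')R_i\varphi_i(e)$ for each $i\in N$. If $z(e)\le0$, then $\varphi_i(e)R_i\varphi_i(e')$ for each $i\in N$.}

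\property{One-sided population monotonicity}{If $\emptyset\ne S\subseteq N$ and $z(e)z(e_S)\ge0$, then either $\varphi_i(e)R_i\varphi_i(e_S)$ for each $i\in S$, or $\varphi_i(e_S)R_i\varphi_i(e)$ for each $i\in S$.}

\property{Efficiency}{If $z(e)\ge0$ then $\varphi(e)\le p$, and if $z(e)\le0$ then $\varphi(e)\ge p$.}

A rule is \textbf{own-peak-only} if replacing $R_i$ by a preference with the same peak never changes agent $i$'s allotment. It is \textbf{peak-only} if such a replacement never changes anybody's allotment.

We use two further properties. The first applies when nobody wants to sell or nobody wants to buy. The second is the familiar idea of consistency, restricted to groups whose trades balance.

\property{No needless trade}{If $\omega\le p$ or $\omega\ge p$, then $\varphi(e)=\omega$.}

\property{Autarky consistency}{If $\emptyset\neq S\subseteq N$ and $\sum_{i\in S}\Delta\varphi_i(e)=0$, then $\varphi_S(e)=\varphi(e_S)$.}

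The \emph{endowments lower bound} implies \emph{no needless trade}. Indeed, when $\omega\le p$ it gives $\varphi(e)\ge\omega$, hence equality, and the case $\omega\ge p$ is symmetric.

Lemma 1 of \citet{Bonifacio22} derives efficiency by changing the shape of an agent's preference, which is why it needs the own-peak-only property. The next lemma moves the endowments instead.

\begin{lemma}\label{lem:basic}
Let $\varphi$ satisfy no needless trade and one-sided endowments monotonicity. Then:
\begin{enumerate}[(i)]
\item $\varphi$ is efficient;
\item $\omega\wedge p\le\varphi(R,\omega)\le\omega\vee p$, so $\varphi$ meets the endowments lower bound;
\item $\varphi(R,\cdot)$ is nondecreasing, and $\|\varphi(R,\omega)-\varphi(R,\omega')\|_1\le\|\omega-\omega'\|_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z(R,\omega)\ge0$. For $t\in[0,1]$ put $\omega^t=(1-t)(\omega\wedge p)+t\omega$ and $x^t=\varphi(R,\omega^t)$. The path $\omega^t$ is nondecreasing, its sum grows at rate $\sigma=\sum_i(\omega_i-p_i)^+$, and $z(R,\omega^t)\ge0$ throughout. Let $A=\{t:x^t\le p\}$. By \emph{no needless trade}, $x^0=\omega\wedge p$, so $0\in A$.

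Take $s\in A$ and $t\ge s$. By \emph{one-sided endowments monotonicity}, $x_i^tR_ix_i^s$ for each $i$. Since $x^s\le p$, single-peakedness gives $x^t\ge x^s$, with $x_i^t=p_i$ whenever $x_i^s=p_i$. By feasibility,
\begin{equation}\label{eq:step}
x_i^s\le x_i^t\le x_i^s+(t-s)\sigma\qquad\text{for each }i\in N.
\end{equation}
Let $\tau=\sup A$. Taking $t=\tau$ and letting $s\in A$ tend to $\tau$ in \eqref{eq:step} shows that $\tau\in A$. If $\tau<1$, choose $t\in(\tau,1]$ such that $(t-\tau)\sigma<p_i-x_i^\tau$ for each $i$ with $x_i^\tau<p_i$. At $t$ these agents are still below their peaks, and the others are still at their peaks. So $t\in A$, a contradiction. Hence $1\in A$ and $\omega\wedge p\le\varphi(R,\omega)\le p$.

If $z(R,\omega)\le0$, the same argument along the nonincreasing path from $\omega\vee p$ to $\omega$ gives $p\le\varphi(R,\omega)\le\omega\vee p$. This proves (i) and (ii).

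For (iii), let $\omega\le\omega'$. If $z(R,\omega')\ge0$ or $z(R,\omega)\le0$, both reallocations lie on the same side of $p$, and the welfare comparison gives $\varphi(R,\omega)\le\varphi(R,\omega')$. Otherwise $\varphi(R,\omega)\le p\le\varphi(R,\omega')$. The Lipschitz bound follows as in \citet{CT80}. For arbitrary $\omega,\omega'$ and $\bar\omega=\omega\vee\omega'$, monotonicity and feasibility give
$$\|\varphi(R,\omega)-\varphi(R,\omega')\|_1\le\sum_i(\bar\omega_i-\omega_i)+\sum_i(\bar\omega_i-\omega_i')=\|\omega-\omega'\|_1.$$
\end{proof}

\begin{lemma}\label{lem:comparable}
Let $\varphi$ satisfy no needless trade and one-sided endowments monotonicity. Then autarky consistency and one-sided population monotonicity are each equivalent to the condition
\begin{equation}\label{eq:comp}
\varphi_S(e)\text{ and }\varphi(e_S)\text{ are comparable, for each }e\in\mathcal E^N\text{ and }\emptyset\ne S\subseteq N.
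\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:basic}, $\varphi$ is \emph{efficient}. If $z(e)z(e_S)<0$, then $p_S$ lies between the two vectors, so they are comparable. If $z(e)z(e_S)\ge0$, they lie on the same side of $p_S$, so they are comparable exactly when the members of $S$ rank them unanimously. Thus \eqref{eq:comp} is equivalent to \emph{one-sided population monotonicity}. It implies \emph{autarky consistency}, because comparable vectors with equal sums coincide.

Conversely, assume \emph{autarky consistency} and let $D=\sum_{i\in S}\Delta\varphi_i(e)$. If $D=0$, the two vectors are equal. If $D<0$, raise the endowment of each $j\notin S$ linearly from $\omega_j$ to $\omega_j\vee p_j$. At the end of this path no agent outside $S$ has a positive net trade, by Lemma \ref{lem:basic}(ii), so the total net trade of $S$ is nonnegative. By continuity it is zero at some economy $e'$ on the path. Since $e'_S=e_S$, Lemma \ref{lem:basic}(iii) gives $\varphi_S(e)\le\varphi_S(e')=\varphi(e_S)$. If $D>0$, lower the endowments to $\omega_j\wedge p_j$ and argue in the same way.
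\end{proof}

\section{Iterative reallocation rules}\label{sec:iterative}

\subsection{Definition}

The following restates Definitions 1 and 2 of \citet{Bonifacio22} in terms of consumption rather than net trades.

\begin{definition}\label{def:iterative}
A rule $\varphi$ is \textbf{iterative} if for each $e=(R,\omega)\in\mathcal E^N$ there is a map $g_e:X(e)\to X(e)$ whose iterates $x^0=\omega$, $x^t=g_e(x^{t-1})$ satisfy $x^{|N|-1}=\varphi(e)$, and the following conditions hold.
\begin{enumerate}[(i)]
\item Let $t\ge1$ and $i\in N$. If $z(e)\ge0$, then $x_i^t=p_i$ when $x_i^{t-1}\ge p_i$, and $x_i^t\ge x_i^{t-1}$ otherwise. If $z(e)<0$, then $x_i^t=p_i$ when $x_i^{t-1}\le p_i$, and $x_i^t\le x_i^{t-1}$ otherwise.
\item If $e'=(R,\omega')$ with $\omega'\ge\omega$, and $z(e)\le0$ or $z(e')\ge0$, then $\varphi(e')\ge\varphi(e)$.
\item If $\emptyset\ne S\subseteq N$ and $z(e)z(e_S)\ge0$, then $\varphi_S(e)$ and $\varphi(e_S)$ are comparable.
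\end{enumerate}
\end{definition}

\subsection{Characterization}

\begin{theorem}\label{th:iterative}
For a reallocation rule $\varphi$, the following are equivalent:
\begin{enumerate}[(a)]
\item $\varphi$ satisfies no needless trade, one-sided endowments monotonicity, and autarky consistency;
\item $\varphi$ satisfies the endowments lower bound, one-sided endowments monotonicity, and one-sided population monotonicity;
\item $\varphi$ is iterative.
\end{enumerate}
\end{theorem}

\begin{proof}
Statements (a) and (b) are equivalent by Lemmas \ref{lem:basic} and \ref{lem:comparable}.

(a) $\Longrightarrow$ (c). Let $g_e$ be constant and equal to $\varphi(e)$. By Lemma \ref{lem:basic}, $\omega\wedge p\le\varphi(e)\le p$ if $z(e)\ge0$, and $p\le\varphi(e)\le\omega\vee p$ if $z(e)<0$. This gives condition (i). Conditions (ii) and (iii) follow from Lemma \ref{lem:basic}(iii) and Lemma \ref{lem:comparable}.

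(c) $\Longrightarrow$ (b). Let $n=|N|$ and $z(e)\ge0$, the other case being symmetric. If $x^t\le p$ for some $t\le n-1$, condition (i) gives $x^{t+1}\ge x^t$. The sequence is then constant from $t$ on, and $\varphi(e)\le p$. Otherwise, for each $t=0,\dots,n-1$ some agent $i_t$ has $x^t_{i_t}>p_{i_t}$. She is at her peak at all later stages, so these $n$ agents are distinct. Then $x^{n-1}\ge p$ with one strict inequality, contradicting $z(e)\ge0$. Hence $\varphi$ is \emph{efficient}. By induction, condition (i) also gives $x^t\ge\omega\wedge p$ for each $t$, so the \emph{endowments lower bound} holds. Given \emph{efficiency}, conditions (ii) and (iii) yield the two monotonicity properties.
\end{proof}

\begin{remark}\rm
Theorem 1 of \citet{Bonifacio22} lists the own-peak-only property alongside those in (b). Its proof takes the procedure itself to be own-peak-only, although the definition does not require it. If that requirement is added to the definition, the earlier theorem is the own-peak-only case of Theorem \ref{th:iterative}. Without it, an iterative rule need not be own-peak-only, as Example \ref{ex:weighted} shows.
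\end{remark}

\section{Market-clearing reallocation rules}\label{sec:clearing}

We now introduce a family of rules whose definition involves no comparison between economies.

\subsection{Definition}

A \textbf{scale} is a linearly ordered set $\Lambda$ of \textbf{levels} that has a least element and a distinguished element $\lambda^\circ$, and in which each nonempty subset has a supremum. The leading example is $[-1,1]$ with $\lambda^\circ=0$.

\begin{definition}\label{def:schedule}
A \textbf{schedule} on $\Lambda$ is a function $f:\mathcal R\times\mathbb R_+\times\Lambda\to\mathbb R_+$ such that, for each $R_0\in\mathcal R$:
\begin{enumerate}
\item[(S1)] for each $w$, the function $f(R_0,w,\cdot)$ is nondecreasing, its range is the closed interval with endpoints $w$ and $p(R_0)$, and $f(R_0,w,\lambda^\circ)=p(R_0)$;
\item[(S2)] for each $\lambda$ and each $w\le w'$, $\ 0\le f(R_0,w',\lambda)-f(R_0,w,\lambda)\le w'-w$.
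\end{enumerate}
\end{definition}

\begin{definition}
A rule $\varphi$ is \textbf{market-clearing} if there are a scale $\Lambda$ and schedules $(f_i)_{i\in\mathbb N}$ on it such that, for each $e=(R,\omega)\in\mathcal E^N$, we have $\varphi(e)=(f_i(R_i,\omega_i,\lambda))_{i\in N}$, where $\lambda$ solves
\begin{equation}\label{eq:clear}
\sum_{i\in N}f_i(R_i,\omega_i,\lambda)=\sum_{i\in N}\omega_i.
\end{equation}
\end{definition}

Below $\lambda^\circ$ sellers get their peaks and buyers may be rationed, and above $\lambda^\circ$ the roles are reversed. Condition (S2) says that, at a given level, a larger endowment neither lowers an agent's consumption nor raises her net trade. The schedules can be chosen freely:

\begin{lemma}\label{lem:sufficient}
Each family $(f_i)_{i\in\mathbb N}$ of schedules on a scale defines a unique market-clearing rule, and this rule is iterative.
\end{lemma}

\begin{proof}
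Fix $e=(R,\omega)$. Write $h_i=f_i(R_i,\omega_i,\cdot)$, $H=\sum_ih_i$ and $\Omega=\sum_i\omega_i$. The sets $A=\{H\le\Omega\}$ and $B=\{H\ge\Omega\}$ cover $\Lambda$. By (S1), they contain its least and its greatest element, respectively. Suppose they are disjoint. Then $A$ lies below $B$, and $\lambda^*=\sup A$ lies between them. Since the range of $h_i$ is an interval, $\sup_Ah_i=h_i(\lambda^*)=\inf_Bh_i$. The functions $h_i$ are nondecreasing and finite in number, so $\sup_AH=H(\lambda^*)=\inf_BH$. Hence $H(\lambda^*)=\Omega$, a contradiction. Thus \eqref{eq:clear} has a solution. Two solutions give comparable vectors with equal sums, so $\varphi(e)$ is well defined.

The vector $\varphi(e)$ is comparable with $(h_i(\lambda^\circ))_i=p$, which gives \emph{efficiency}. The \emph{endowments lower bound} follows from (S1). If the net trades of $S$ sum to zero, the level that clears $e$ also clears $e_S$, which gives \emph{autarky consistency}.

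Finally, let $\omega'\ge\omega$, let $\lambda$ clear $e$, and put $y_i=f_i(R_i,\omega_i',\lambda)$. By (S2), $y\ge\varphi(e)$ and $\sum_iy_i\le\sum_i\omega_i'$. As $y$ is comparable with $\varphi(R,\omega')$, we get $\varphi(e)\le y\le\varphi(R,\omega')$. With \emph{efficiency}, this gives \emph{one-sided endowments monotonicity}. Now apply Theorem \ref{th:iterative}.
\end{proof}

\begin{example}\label{ex:weighted}\rm
Take $\Lambda=[-1,1]$, any function $\alpha:\mathcal R\to(0,\infty)$, and $a(\lambda)=(1-|\lambda|)/|\lambda|$. Give each agent the schedule
$$f(R_0,w,\lambda)=\begin{cases}\min\{p(R_0),\,w+\alpha(R_0)a(\lambda)\}&\text{if }\lambda<0,\\ p(R_0)&\text{if }\lambda=0,\\ \max\{p(R_0),\,w-\alpha(R_0)a(\lambda)\}&\text{if }\lambda>0.\end{cases}$$
For $\alpha\equiv1$ we obtain the \textbf{uniform reallocation rule} $u$.

Now let $\alpha(R_0)=2$ if $R_0$ ranks $0$ strictly above $2p(R_0)$, and $\alpha(R_0)=1$ otherwise. Consider $p=(4,4,0)$, $\omega=(0,0,3)$ and $\alpha(R_2)=1$. Agent 1 receives $3/2$ if $\alpha(R_1)=1$ and $2$ if $\alpha(R_1)=2$. So this rule has the three properties in Theorem \ref{th:iterative}(b) and is not \emph{own-peak-only}. This answers the question in Appendix A of \citet{Bonifacio22}. \hfill$\Diamond$
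\end{example}

\begin{example}\label{ex:average}\rm
On $[-1,1]$, let $f(R_0,w,\lambda)$ equal $p(R_0)+\lambda(p(R_0)-w)^+$ for $\lambda\le0$, and $p(R_0)+\lambda(w-p(R_0))^+$ for $\lambda\ge0$. The resulting rule $\rho$ rations agents in proportion to their desired trades.

The average $\varphi^a=(u+\rho)/2$ is not iterative. To see it, let $p=(24,48,72,0,0)$ and $\omega=(0,0,0,21,15)$. Then $\varphi^a(e)=(9,12,15,0,0)$, so the trades of $S=\{1,2,4\}$ balance. However, $\varphi_1^a(e_S)=(10.5+7)/2\ne9$, in violation of \emph{autarky consistency}. \hfill$\Diamond$
\end{example}

\subsection{Characterization}

Let $\Pi$ be a partition of $\mathbb N$ into \textbf{categories}, for instance seniority grades. The \textbf{type} of agent $i$ in an economy is the triple $(C,R_i,\omega_i)$, where $C$ is her category. Let $\Theta=\Pi\times\mathcal R\times\mathbb R_+$.

\property{Equal treatment within $\boldsymbol\Pi$}{In each economy, agents of the same type receive the same amount.}

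For $\Pi=\{\mathbb N\}$ this is equal treatment of equals. Finer partitions allow weights and priorities among categories.

\begin{theorem}\label{th:clearing}
Let each category of $\Pi$ be infinite. A reallocation rule satisfies the endowments lower bound, one-sided endowments monotonicity, one-sided population monotonicity, and equal treatment within $\Pi$ if and only if it is a market-clearing rule in which agents of the same category have the same schedule.
\end{theorem}

The proof rests on two lemmas. In both, each category is infinite and $\varphi$ has the four properties of the theorem. Call an economy $e=(R,\omega)$ \textbf{active} if $\varphi(e)\ne\omega$. If type $\theta$ is present in $e$, let $x_e(\theta)$ be the amount that agents of this type receive. The first lemma places several active economies on a single monotone path of a larger market.

\begin{lemma}\label{lem:market}
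Let $d\in\mathcal E^M$, and let $N_1,\dots,N_r\subseteq M$ be such that each $d_{N_k}$ is active. There are economies $d^t$, $t\in[0,1]$, with a common population containing $M$ and with $d^t_M=d$, such that:
\begin{enumerate}[(i)]
\item $\varphi(d^t)$ is nondecreasing in $t$;
\item for each $k$ there is $t_k$ with $\varphi_{N_k}(d^{t_k})=\varphi(d_{N_k})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $d=(R,\omega)$. Choose $\delta>0$ and, for each $k$, agents $a_k,b_k\in N_k$ with
$$\Delta\varphi_{a_k}(d_{N_k})\ge\delta\qquad\text{and}\qquad\Delta\varphi_{b_k}(d_{N_k})\le-\delta.$$
By Lemma \ref{lem:basic}(ii), $\omega_{a_k}<p_{a_k}$ and $p_{b_k}<\omega_{b_k}$. Let $V=\sum_{i\in M}|p_i-\omega_i|$ and choose an integer $m>V/\delta$. To form $d^t$, add to $d$, for each $k$:
\begin{itemize}
\item $m$ copies of $a_k$, that is, new agents with her category and preference, each endowed with $(1-t)\omega_{a_k}+tp_{a_k}$;
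\item $m$ copies of $b_k$, each endowed with $(1-t)p_{b_k}+t\omega_{b_k}$.
\end{itemize}
All endowments are nondecreasing in $t$. By Lemma \ref{lem:basic}(iii), statement (i) holds and $D_k(t)=\sum_{i\in N_k}\Delta\varphi_i(d^t)$ is continuous.

Suppose $D_k(0)>0$. By \eqref{eq:comp}, $\varphi_{N_k}(d^0)\ge\varphi(d_{N_k})$, so the net trade of $a_k$ in $d^0$ is at least $\delta$. By \emph{equal treatment}, so is that of each of her $m$ copies. No added agent is endowed above her peak in $d^0$, so none has a negative net trade, by Lemma \ref{lem:basic}(ii). By the same lemma, the net trades of $M$ sum to at least $-V$. All net trades therefore sum to at least $m\delta-V>0$, which is impossible. Hence $D_k(0)\le0$.

Similarly, if $D_k(1)<0$, then $b_k$ and each of her copies have net trade at most $-\delta$ in $d^1$, where no added agent has a positive net trade. The total is at most $V-m\delta<0$, again impossible. Hence $D_k(t_k)=0$ for some $t_k$, and \emph{autarky consistency} gives (ii).
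\end{proof}

The case $r=1$ has a consequence that we use twice below:
\begin{itemize}
\item[($*$)] Given an active economy $e$ and a finite list of types, repetitions allowed, there is an active economy that contains $e$ and one further agent for each entry of the list, and in which the agents of $e$ receive $\varphi(e)$.
\end{itemize}

\begin{lemma}\label{lem:nocross}
If $e$ and $e'$ are active, then $x_e$ and $x_{e'}$ are comparable on the set of types present in both.
\end{lemma}

\begin{proof}
Form an economy $c$ by replacing each agent of $e'$ with an agent of the same type, using a population disjoint from those of $e$ and $e'$. Apply Lemma \ref{lem:market} to the union of $e'$ and $c$, with $N_1$ the population of $e'$. By \emph{equal treatment}, each agent of $c$ receives in $d^{t_1}$ what her counterpart receives in $e'$. The trades of these agents thus balance, and \emph{autarky consistency} gives $x_c=x_{e'}$.\footnote{This step parallels the derivation of anonymity from consistency and equal treatment in \citet[Lemma 3]{CT02}.} In particular, $c$ is active.

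Now apply Lemma \ref{lem:market} to the union of $e$ and $c$, with $N_1$ and $N_2$ their populations. Suppose $t_1\le t_2$. If $i\in N_1$ and $j\in N_2$ have the same type $\theta$, then
$$x_e(\theta)=\varphi_i(d^{t_1})\le\varphi_i(d^{t_2})=\varphi_j(d^{t_2})=x_c(\theta)=x_{e'}(\theta).$$
If $t_2\le t_1$, the inequality is reversed for each common type.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:clearing}]
($\Longleftarrow$) \emph{Equal treatment} is immediate. The other properties follow from Lemma \ref{lem:sufficient} and Theorem \ref{th:iterative}.

\noindent($\Longrightarrow$) A level will be a list of amounts, one for each type. For $\theta=(C,R_0,w)$ put
$$\lambda^-(\theta)=w\wedge p(R_0),\qquad\lambda^\circ(\theta)=p(R_0),\qquad\lambda^+(\theta)=w\vee p(R_0).$$
Give $K=\prod_{\theta\in\Theta}[\lambda^-(\theta),\lambda^+(\theta)]$ the pointwise order and the product topology, in which it is compact. For finite $T\subset\Theta$, let $A_T$ be the set of $\lambda\in K$ that agree on $T$ with $x_e$, for some active economy $e$ in which all the types in $T$ are present. Define
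$$\Lambda^*=\bigcap_{T\text{ finite}}\overline{A_T},\qquad\Lambda=\Lambda^*\cup\{\lambda^-,\lambda^\circ,\lambda^+\},$$
and give each agent of category $C$ the function $f_C(R_0,w,\lambda)=\lambda(C,R_0,w)$.

\claim{Claim 1: $\Lambda$ is a scale.} Suppose $\lambda,\mu\in\Lambda^*$ satisfy $\lambda(\theta)<\mu(\theta)$ and $\lambda(\theta')>\mu(\theta')$. These inequalities persist near $\lambda$ and $\mu$, so they hold for two members of $A_{\{\theta,\theta'\}}$. This contradicts Lemma \ref{lem:nocross}. Likewise, if some $\lambda\in\Lambda^*$ were not comparable with $\lambda^\circ$, some economy would have one agent strictly below her peak and another strictly above hers, contradicting \emph{efficiency}. Since $\lambda^-$ and $\lambda^+$ are the least and greatest elements of $K$, the set $\Lambda$ is linearly ordered. A nonempty subset of $\Lambda$, viewed as a nondecreasing net, converges to its pointwise supremum. This supremum belongs to $\Lambda$ because $\Lambda$ is closed.

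\claim{Claim 2: for each economy $e$, some $\lambda\in\Lambda$ agrees with $x_e$ on the types present in $e$.} If $e$ is not active, \emph{efficiency} gives $\omega\le p$ or $\omega\ge p$, and we take $\lambda^-$ or $\lambda^+$, respectively. If $e$ is active, let $J$ be the closed set of members of $K$ that agree with $x_e$. By ($*$) and Lemma \ref{lem:basic}(ii), $J$ meets each $A_T$. Since $A_{T\cup T'}\subseteq A_T\cap A_{T'}$, the closed sets $J\cap\overline{A_T}$ have the finite intersection property. By compactness, $J$ meets $\Lambda^*$.

\claim{Claim 3: each $f_C$ satisfies (S1).} Let $\theta=(C,R_0,w)$. By construction, $\lambda\mapsto\lambda(\theta)$ is nondecreasing, equals $p(R_0)$ at $\lambda^\circ$, takes values in the required interval, and attains both endpoints. Let $v$ lie strictly between $w$ and $p(R_0)$. Form an economy with one agent of type $\theta$ and one partner $k$ with $\omega_k-p_k=v-w$. Its excess demand $p(R_0)-v$ has the same sign as $\omega_k-p_k$. By Lemma \ref{lem:basic}(i)--(ii), the partner receives her peak, so the first agent receives $v$. By Claim 2, $\lambda(\theta)=v$ for some $\lambda\in\Lambda$.

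\claim{Claim 4: each $f_C$ satisfies (S2).} Let $\theta=(C,R_0,w)$ and $\theta'=(C,R_0,w+\delta)$ with $\delta>0$. The inequalities $0\le\lambda(\theta')-\lambda(\theta)\le\delta$ define a closed set, which contains $\lambda^-$, $\lambda^\circ$ and $\lambda^+$. So it suffices to prove them on $A_{\{\theta,\theta'\}}$.

Take an active economy in which these two types receive $x$ and $x'$. Given any $m\ge1$, by ($*$) we can enlarge it to contain at least $m$ agents of type $\theta'$ without changing $x$ or $x'$. Now raise the endowment of one agent of type $\theta$ by $\delta$. By \emph{equal treatment}, she and those $m$ agents receive a common amount $v$. By Lemma \ref{lem:basic}(iii), no allotment falls, and the increases sum to $\delta$. Therefore
$$x'\le v\le x+\delta\qquad\text{and}\qquad x\le v\le x'+\delta/m.$$
As $m$ is arbitrary, $0\le x'-x\le\delta$.

\vspace{4pt}
By Claims 1, 3 and 4, the functions $f_C$ are schedules on a scale. By Claim 2 and feasibility, $\varphi$ is the market-clearing rule they define.
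\end{proof}

Appendix \ref{app} shows that the axioms are independent. Adding the own-peak-only property gives a closed form for the rules that have the four properties of \citet{Bonifacio22} and satisfy equal treatment. The passage to a real parameter is a separability argument in the spirit of \citet{Young87} and \citet{Kaminski06}.

\begin{corollary}\label{cor:peaks}
Let each category of $\Pi$ be infinite and let $\varphi$ have the four properties of Theorem \ref{th:clearing}. Then $\varphi$ is own-peak-only if and only if its schedules can be chosen to depend on preferences only through their peaks. In that case $\varphi$ is peak-only and, if it is also continuous in the peaks, its scale can be taken to be a compact real interval.
\end{corollary}

\begin{proof}
Schedules that depend only on peaks define a \emph{peak-only} rule. Conversely, let $\varphi$ be \emph{own-peak-only} and take the scale constructed above. Suppose that in $e$ agents $i$ and $j$ have types $\theta=(C,R_0,w)$ and $\theta'=(C,R_0',w)$, with $p(R_0)=p(R_0')$. Obtain $e'$ by giving $i$ the preference $R_0'$. Then $\varphi_i(e')=\varphi_i(e)$. The allotments of the other agents in $e$ and $e'$ come from the same schedules at two levels and have the same sum, so they coincide. By \emph{equal treatment},
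$$\varphi_i(e)=\varphi_i(e')=\varphi_j(e')=\varphi_j(e).$$
Thus $\lambda(\theta)=\lambda(\theta')$ on $A_{\{\theta,\theta'\}}$, and hence on $\Lambda$.

Assume now that $\varphi$ is continuous in the peaks. By Lemma \ref{lem:basic}(iii), it is jointly continuous in peaks and endowments. Identify a type with its category, peak and endowment, and enumerate as $\theta_1,\theta_2,\dots$ the types with rational peak and endowment. The map
$$\iota(\lambda)=\sum_{m\ge1}2^{-m}\frac{\lambda(\theta_m)}{1+\lambda(\theta_m)}$$
is continuous and nondecreasing on $\Lambda$.

Let $\lambda<\lambda'$. Choose a type $\theta$, with endowment $w$, and numbers $\lambda(\theta)<v_1<v_2<\lambda'(\theta)$. For $h=1,2$, form an economy with two agents of type $\theta$ and a partner $k$ with $\omega_k-p_k=2(v_h-w)$. As in Claim 3, the partner receives her peak, so each of the two agents receives $v_h$. In both economies, change the type of one of the two to the same $\theta_m$, in her category and close to $\theta$. Let $\mu_1,\mu_2$ be levels given by Claim 2 for the new economies. If $\theta_m$ is close enough to $\theta$, then $\lambda(\theta)<\mu_h(\theta)<\lambda'(\theta)$ for $h=1,2$, and $\mu_1(\theta_m)<\mu_2(\theta_m)$. Hence $\lambda<\mu_1<\mu_2<\lambda'$ and $\iota(\lambda)<\iota(\lambda')$.

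So $\iota$ is an order isomorphism onto a compact set of reals that has a third point between any two of its points. Such a set is an interval.
\end{proof}

\subsection{Finite categories}

A finite group can be given a priority that outsiders cannot dilute. Its members may then share the supply in a way that depends on how that supply is distributed among the sellers.

\begin{theorem}\label{th:finite}
If at least two agents belong to finite categories of $\Pi$, there is a peak-only iterative rule that satisfies equal treatment within $\Pi$ and is not market-clearing.
\end{theorem}

\begin{proof}
Let $F$ be a union of categories with $2\le n=|F|<\infty$. Say that agent $i$ is of class $\kappa(i)=1$ if $i\in F$ and $p_i>2$, of class $2$ if $i\in F$ and $p_i\le2$, and of class $3$ if $i\notin F$. For $\gamma\ge0$, define a chain of quota vectors in $[0,\infty]^3$ by
\begin{align*}
Q_\gamma={}&\{(a,0,0):a\le\gamma\}\cup\{(\gamma,a,0):a\le\gamma\}\\
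&\cup\{(a,a,0):\gamma\le a\le\infty\}\cup\{(\infty,\infty,a):a\le\infty\}.
\end{align*}
If $z(e)\ge0$, let $\psi_i^\gamma(e)=\min\{p_i,\omega_i+q_{\kappa(i)}\}$, where $q\in Q_\gamma$ equates purchases and supply:
$$B(q)\equiv\sum_{i\in N}\min\{(p_i-\omega_i)^+,q_{\kappa(i)}\}=\sum_{i\in N}(\omega_i-p_i)^+.$$
If $z(e)<0$, let $\psi^\gamma(e)=u(e)$. Then $\psi^\gamma$ is a market-clearing rule, whose scale is $Q_\gamma$ followed by $(0,1]$, with $\lambda^\circ=(\infty,\infty,\infty)$. The projections of $Q_\gamma$ on coordinates $(1,3)$ and on coordinates $(2,3)$ do not depend on $\gamma$. Hence $\psi^\gamma(e)$ does not depend on $\gamma$ unless classes 1 and 2 are both present in $e$.

Define
$$\varphi(e)=\psi^{\gamma(e)}(e),\qquad\text{where}\quad\gamma(e)=\frac{\max_{j\in N}(\omega_j-p_j)^+}{n-1}.$$
This rule is \emph{efficient} and \emph{peak-only}, satisfies \emph{no needless trade} and \emph{equal treatment within $\Pi$}, and agrees with $u$ when $z(e)\le0$.

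\claim{Claim 1: $\varphi$ is autarky consistent.} Let the trades of $S$ balance in $e$. If $z(e)<0$, then $z(e_S)\le0$ and the claim follows from the same property of $u$. Let $z(e)\ge0$, so that $z(e_S)\ge0$. Put $\gamma=\gamma(e)$ and $\gamma'=\gamma(e_S)\le\gamma$, and let $q\in Q_\gamma$ clear $e$. Then $q$ clears $e_S$, so $\varphi_S(e)=\psi^\gamma(e_S)$. We are done if $\gamma'=\gamma$ or $|S\cap F|\le1$.

Otherwise, $N\setminus S$ contains an agent who sells $(n-1)\gamma>0$, and it contains at most $n-2$ members of $F$. Its trades also balance, so its members buy at least $(n-1)\gamma$ in total. This rules out $q\le(\gamma,\gamma,0)$. Every other point of $Q_\gamma$ belongs to $Q_{\gamma'}$, so $\varphi_S(e)=\psi^{\gamma'}(e_S)=\varphi(e_S)$.

\claim{Claim 2: $\varphi$ is one-sided endowments monotonic.} It suffices to show that $\varphi(e)\le\varphi(e')$ when $z(e')\ge0$ and $e'$ results from raising a single endowment $\omega_j$ by $\delta>0$. Splitting the increase at $p_j$, we may assume that $\omega_j+\delta\le p_j$ or $\omega_j\ge p_j$. In the first case $\gamma(e')=\gamma(e)$, and the monotonicity of $\psi^{\gamma(e)}$ applies. It also applies if class 2 is absent.

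So let $\omega_j\ge p_j$ and let class 2 be present. Then at most $n-1$ agents are of class 1. The function $B$ is the same in both economies, supply grows by $\delta$, and $\gamma=\gamma(e)$ and $\gamma'=\gamma(e')$ satisfy $0\le\gamma'-\gamma\le\delta/(n-1)$. Let $q\in Q_\gamma$ clear $e$. If $q\in Q_{\gamma'}$, put $\tilde q=q$. If not, then $q=(q_1,q_2,0)$ with $\gamma\le q_1<\gamma'$ and $q_2\le q_1$, and we put $\tilde q=(\gamma',q_2,0)$. In both cases $\tilde q\in Q_{\gamma'}$, $\tilde q\ge q$, and
$$B(\tilde q)\le B(q)+(n-1)(\gamma'-\gamma)\le B(q)+\delta.$$
The vector of purchases at $\tilde q$ is comparable with the vector of purchases in $e'$, and its sum is no larger. So each buyer obtains at least as much in $e'$ as in $e$, while sellers stay at their peaks.

\vspace{4pt}
By Theorem \ref{th:iterative}, $\varphi$ is iterative. Now let all members of $F$ be present with zero endowments, one with peak $2$ and the others with peak $3$. If they face one seller with peak $0$ and endowment $1$, the first receives $0$ and the others $1/(n-1)$ each. If they face two sellers with peak $0$ and endowment $1/2$ each, then $\gamma=1/(2n-2)\le1/n$, and each member of $F$ receives $1/n$. Under a market-clearing rule these two vectors would be comparable, and they are not.
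\end{proof}

In particular, for partitions without one-agent categories, the equivalence in Theorem \ref{th:clearing} holds if and only if each category is infinite.

\section{Variable population manipulations}\label{sec:manip}

The results of this section apply to all iterative rules, with or without equal treatment.

\subsection{Withdrawal-proofness}

Suppose a group $L$ stays out of the market and afterwards pools its endowments with the allotments of a group $G$ of participants.

\property{Group withdrawal-proofness}{For each $e=(R,\omega)\in\mathcal E^N$ and each pair of disjoint nonempty sets $L,G\subset N$, there is no $x\in\mathbb R_+^{L\cup G}$ with $\sum_kx_k=\sum_{k\in L}\omega_k+\sum_{k\in G}\varphi_k(e_{N\setminus L})$ and $x_kP_k\varphi_k(e)$ for each $k\in L\cup G$.}

\citet{Bonifacio22} treats the case $|L|=|G|=1$ for own-peak-only rules. He suggests studying coalitions and asks whether only iterative rules are immune to withdrawal.

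\begin{proposition}\label{prop:withdrawal}
Each iterative rule is group withdrawal-proof. So is the rule $\varphi^a$ of Example \ref{ex:average}, which is not iterative.
\end{proposition}

\begin{proof}
Let $\varphi$ be iterative and suppose such an $x$ exists. Assume $z(e)\ge0$, the other case being symmetric. By \emph{efficiency}, $\varphi_k(e)<p_k$ and $\varphi_k(e)<x_k$ for each $k\in L\cup G$. By Lemma \ref{lem:basic}(ii), each $k\in L$ has $\omega_k<p_k$, and hence a nonnegative net trade. By \eqref{eq:comp},
\begin{equation}\label{eq:exit}
\varphi_{N\setminus L}(e)\le\varphi(e_{N\setminus L}).
\end{equation}
The agents outside $L\cup G$ thus receive at least as much after the withdrawal. By feasibility, $\sum_kx_k\le\sum_{k\in L\cup G}\varphi_k(e)$, a contradiction.

The rule $\varphi^a$ inherits Lemma \ref{lem:basic}(i)--(ii) from $u$ and $\rho$. So a manipulation would again have $\omega_k<p_k$ for each $k\in L$. Then \eqref{eq:exit} holds for $u$ and for $\rho$, hence for $\varphi^a$, and we conclude as before.
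\end{proof}

\subsection{Endowments-merging-proofness}

Given $e$ and two of its agents $i$ and $j$, let $e'$ be the economy in which $j$ is absent and $i$ owns $\omega_i+\omega_j$.

\property{Endowments-merging-proofness}{For no such $e$, $i$ and $j$ can $\varphi_i(e')$ be divided between $i$ and $j$ so that neither is worse off than at $\varphi(e)$ and at least one is better off.}

\begin{proposition}\label{prop:merging}
No iterative rule is endowments-merging-proof.
\end{proposition}

\begin{proof}
Let $p=(3,3,1)$ and $\omega=(1,1,2)$. By Lemma \ref{lem:basic}, $\varphi_3(e)=1$, so some $i\in\{1,2\}$ receives at most $3/2$. If agent 3 hands her endowment to $i$ and leaves, $i$ owns $3$ and keeps it, by \emph{no needless trade}. She can return $1$ to agent 3 and consume $2$, which she strictly prefers.
\end{proof}

This contradicts Lemma 4 of \citet{Bonifacio22}. Inequality (15) in its proof is deduced from withdrawal-proofness, which imposes no restriction when the departing agent is already at her peak.

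\subsection{Endowments-splitting-proofness}

Given $e$ and one of its agents $i$, let $e'$ result from adding a new agent $j$, with any preference, and dividing $\omega_i$ between $i$ and $j$.

\property{Endowments-splitting-proofness}{For each such $e$, $i$ and $e'$, $\ \varphi_i(e)\,R_i\,[\varphi_i(e')+\varphi_j(e')]$.}

\begin{proposition}\label{prop:splitting}
No iterative rule is endowments-splitting-proof, even if only manipulations in which all endowments are positive are considered.
\end{proposition}

\begin{proof}
Let $e'$ have $p=(2,2,2,0)$ and $\omega=(0,0,0,1)$. By \emph{efficiency}, agents 1, 2 and 3 share one unit, so one of them, $j$, receives a positive amount. Let $e$ be $e'$ without $j$. The other two share one unit in $e$ and less than one in $e'$, so one of them, $k$, has $\varphi_k(e')<\varphi_k(e)$. For the remaining one, $i$,
$$\varphi_i(e)=1-\varphi_k(e)<1-\varphi_k(e')=\varphi_i(e')+\varphi_j(e')<p_i.$$
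Thus $i$ gains by inviting $j$. Now give agents 1, 2 and 3 the endowment $\varepsilon$ in $e'$, and give $i$ and $k$ the endowments $2\varepsilon$ and $\varepsilon$ in $e$. By Lemma \ref{lem:basic}(iii), $\varphi_i(e)<\varphi_i(e')+\varphi_j(e')<p_i$ still holds for small $\varepsilon>0$.
\end{proof}

The example offered by \citet{Bonifacio22} is the proportional reallocation rule, which assigns $\min\{p_i,\lambda\omega_i\}$ under excess demand. That rule is not \emph{one-sided endowments monotonic}, and hence not iterative. With $p=(10,10,1)$, raising $\omega$ from $(1,1,3)$ to $(3,1,3)$ lowers agent 2's allotment from $2$ to $3/2$.

\section{Final comments}\label{sec:final}

One-sided population monotonicity is strong in this model because an arriving group may contain both buyers and sellers. Their endowments can be adjusted until they trade only among themselves, and this is what places all economies on a single scale in Theorem \ref{th:clearing}.

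Two questions remain. First, Theorems \ref{th:clearing} and \ref{th:finite} cover every partition except those in which exactly one agent belongs to a finite category. Second, Theorem \ref{th:iterative} needs no equal treatment, but we have no closed form for the whole class it characterizes. By Theorem \ref{th:finite}, such a description must allow the shares of the rationed agents to depend on the composition of the other side of the market.

\appendix

\section{Independence of axioms in Theorems \ref{th:iterative} and \ref{th:clearing}}\label{app}

The first three rules below treat equals equally. Each violates exactly one property in each of the lists (a) and (b) of Theorem \ref{th:iterative}.

The uniform rule of \citet{Sprumont91} assigns $\min\{p_i,\lambda\}$ if $z(e)\ge0$ and $\max\{p_i,\lambda\}$ if $z(e)\le0$, with $\lambda$ determined by feasibility. On each side, all allotments are nondecreasing in a common parameter. So the rule satisfies both monotonicity properties and \emph{autarky consistency}. It violates \emph{no needless trade} and the \emph{endowments lower bound} at $p=(2,2)$ and $\omega=(2,0)$.

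The rule $\varphi(R,\omega)=\omega$ satisfies the \emph{endowments lower bound}, \emph{one-sided population monotonicity} and \emph{autarky consistency}. It is not \emph{efficient}, so by Lemma \ref{lem:basic} it violates \emph{one-sided endowments monotonicity}.

The rule $\varphi^a$ inherits the three conclusions of Lemma \ref{lem:basic} from $u$ and $\rho$. So it satisfies the \emph{endowments lower bound} and \emph{one-sided endowments monotonicity}. By Example \ref{ex:average} and Lemma \ref{lem:comparable}, it violates \emph{autarky consistency} and \emph{one-sided population monotonicity}.

Finally, Theorem \ref{th:finite} applied to the partition into singletons gives an iterative rule that is not market-clearing. Hence \emph{equal treatment} cannot be omitted from Theorem \ref{th:clearing}.

\end{document}
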